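# A Short Proof that Averaging Projective Procedures Converge for Jointly Convex Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adamčík proved the convergence of two iterative procedures that project a positive discrete probability function into finitely many compact convex sets and then pool the results. We give one short proof for both. As in his theorems, the Bregman divergence is jointly convex. For the second procedure, it is also strictly convex in its second argument, and the associated pooling operator is assumed to be defined. The proof obtains the five-point property of Csiszár and Tusnády directly, by subtracting two elementary inequalities. It differentiates nothing and needs neither the Pythagorean property nor the four-point property. Under the same assumptions, the characterization of the fixed points and the consistency principle follow in a few lines.

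**Keywords:** Bregman divergence; pooling operator; alternating minimization; five-point property; probabilistic merging

## 1. Background

### 1.1. Introduction

Projections by a Bregman divergence offer a way to reconcile experts whose knowledge is given by convex sets of probability functions. A common proposal is announced, each expert replaces it by the nearest point that he or she can accept, and the answers are pooled into a new proposal. The main result of Adamčík [1] (Theorems 16 and 17) is that, for a differentiable, jointly convex divergence, two versions of this process converge to a fixed point, even if the experts contradict one another. The second version needs two further assumptions, which we recall below.

The aim of this paper is to simplify the proof. The established route, which goes back to Csiszár and Tusnády [2], analyzes each half of a step by its own first-order optimality condition. We treat a whole step at once. When we move both variables along segments, the unwanted terms cancel exactly, because the difference of two Bregman divergences with a common first argument is affine in that argument.

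Fix $J\ge 2$, and let $\mathbb D^J$ be the set of all $\mathbf v\in\mathbb R^J$ with positive coordinates that sum to one. A strictly convex function $f:(0,1)^J\to\mathbb R$ that is differentiable over $\mathbb D^J$ generates the Bregman divergence

$$D_f(\mathbf w\|\mathbf v)=f(\mathbf w)-f(\mathbf v)-(\mathbf w-\mathbf v)\cdot\nabla f(\mathbf v),\qquad \mathbf w,\mathbf v\in\mathbb D^J.$$

It is nonnegative, and it vanishes exactly when $\mathbf w=\mathbf v$. Beyond this, the proof uses the formula only through the following observation:

$$\text{for each }\mathbf v,\text{ the function }D_f(\cdot\|\mathbf v)-f\text{ is affine.}\tag{1}$$

Throughout, $D_f$ is assumed to be *convex*, meaning jointly convex on $\mathbb D^J\times\mathbb D^J$. It is then continuous, because a finite convex function on a relatively open convex subset of a Euclidean space is continuous ([3], Theorem 10.1). No other result from the literature is needed in our proofs.

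### 1.2. Projections

We fix weights $\mathbf a\in\mathbb D^n$ and nonempty closed convex sets $W_1,\dots,W_n\subseteq\mathbb D^J$. Here "closed" means closed in $\mathbb R^J$, so the sets are compact, as they are in the proofs of [1]. We put $W=W_1\times\dots\times W_n$ and write its elements as $w=(\mathbf w^{(1)},\dots,\mathbf w^{(n)})$.

The *$D_f$-projection* of $\mathbf v\in\mathbb D^J$ into $W_i$ is the minimizer of $D_f(\cdot\|\mathbf v)$ over $W_i$. It exists by compactness, and it is unique because $D_f(\cdot\|\mathbf v)$ is strictly convex by (1). If $D_f$ is strictly convex in its second argument, then $D_f(\mathbf v\|\cdot)$ also has a unique minimizer over $W_i$. This is the *conjugated $D_f$-projection* of $\mathbf v$ into $W_i$.

### 1.3. Pooling

For $w\in W$ and $\mathbf v\in\mathbb D^J$, consider the two sums

$$S(w,\mathbf v)=\sum_{i=1}^n a_iD_f(\mathbf w^{(i)}\|\mathbf v),\qquad \hat S(\mathbf v,w)=\sum_{i=1}^n a_iD_f(\mathbf v\|\mathbf w^{(i)}).$$

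Each gives a pooling operator when it is minimized in $\mathbf v$.

The first operator is the weighted mean $\mathbf{LinOp}(w)=\sum_i a_i\mathbf w^{(i)}$, as is well known [4]. Indeed, denote this mean by $\mathbf m$. The function $D_f(\cdot\|\mathbf v)-D_f(\cdot\|\mathbf m)$ is affine by (1), so

$$S(w,\mathbf v)-S(w,\mathbf m)=D_f(\mathbf m\|\mathbf v)-D_f(\mathbf m\|\mathbf m)=D_f(\mathbf m\|\mathbf v).$$

Hence $\mathbf m$ is the unique minimizer of $S(w,\cdot)$.

The second operator, $\mathbf{Pool}(w)$, is the minimizer of the strictly convex function $\hat S(\cdot,w)$ over $\mathbb D^J$. It is the normalized weighted geometric mean for the Kullback–Leibler divergence and the weighted mean for the squared Euclidean distance. In [1], this minimizer is taken to exist for every tuple. We state its existence on $W$ as an explicit assumption, because the second procedure may otherwise be undefined.

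**Example 1.** *Let $J=3$ and $f(\mathbf x)=\sum_j(1-x_j)\log(1-x_j)$. Then $D_f(\mathbf w\|\mathbf v)=\sum_j(1-w_j)\log\frac{1-w_j}{1-v_j}$ is smooth, convex and strictly convex in its second argument. Give equal weights to $(\frac19,\frac79,\frac19)$ and $(\frac19,\frac19,\frac79)$. At a minimizer $\mathbf v\in\mathbb D^3$, the numbers $1-v_j$ would be proportional to the geometric means $(\frac89,\frac49,\frac49)$ and would sum to two. This forces $v_1=0$, so no minimizer exists.*

The following routine lemma serves only to keep the second iteration in a compact set.

**Lemma 1.** *If $\mathbf{Pool}$ is defined on $W$, then it is continuous on $W$.*

**Proof.** Let $w\in W$ and $\mathbf p=\mathbf{Pool}(w)$. Take any $\varepsilon>0$ so small that the sphere $C=\{\mathbf v\in\mathbb R^J:\sum_jv_j=1,\ |\mathbf v-\mathbf p|=\varepsilon\}$ lies in $\mathbb D^J$. The inequality

$$\hat S(\mathbf v,u)>\hat S(\mathbf p,u)\quad\text{for all }\mathbf v\in C$$

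holds for $u=w$. By continuity and the compactness of $C$, it holds for all $u\in W$ near $w$. For such $u$, we have $|\mathbf{Pool}(u)-\mathbf p|<\varepsilon$. Otherwise, the segment from $\mathbf p$ to $\mathbf{Pool}(u)$ would meet $C$ at a point $\mathbf v$, and convexity would give $\hat S(\mathbf v,u)\le\hat S(\mathbf p,u)$. □

## 2. Averaging and Alternating

### 2.1. The Two Procedures

The averaging projective procedures $F,\hat F:\mathbb D^J\to\mathbb D^J$ of [1] are defined as follows.

1. To obtain $F(\mathbf v)$, take the $D_f$-projections of $\mathbf v$ into $W_1,\dots,W_n$ and apply $\mathbf{LinOp}$.
2. To obtain $\hat F(\mathbf v)$, take the conjugated $D_f$-projections of $\mathbf v$ into $W_1,\dots,W_n$ and apply $\mathbf{Pool}$.

Since the weights are positive, the tuple of projections of $\mathbf v$ is the unique minimizer of $S(\cdot,\mathbf v)$ over $W$. Likewise, the tuple of conjugated projections is the unique minimizer of $\hat S(\mathbf v,\cdot)$. Thus, iterating $F$ minimizes $S$ in its two arguments in turn, and iterating $\hat F$ does the same for $\hat S$. This product-space viewpoint is classical; see Pierra [5] and, for Bregman divergences, Byrne and Censor [6].

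### 2.2. A Common Setting

Let $X$ and $Y$ be convex subsets of Euclidean spaces. We call $\Phi:X\times Y\to[0,\infty)$ *admissible* if:

- **(A1)** $\Phi$ is continuous and jointly convex;
- **(A2)** $\Phi(\cdot,y)-\Phi(\cdot,y')$ is affine for all $y,y'\in Y$;
- **(A3)** $\Phi(\cdot,y)$ is strictly convex for all $y\in Y$.

Both $S$ on $W\times\mathbb D^J$ and $\hat S$ on $\mathbb D^J\times W$ are admissible. They inherit (A1) from $D_f$. By (1), as functions of their first argument, they differ from $\sum_ia_if(\mathbf w^{(i)})$ and $f(\mathbf v)$, respectively, by affine functions. This gives (A2) and (A3).

A sequence $\{(x_k,y_k)\}_{k=0}^\infty$ in $X\times Y$ is *alternating* if, for every $k$, the point $x_k$ minimizes $\Phi(\cdot,y_k)$ over $X$ and the point $y_{k+1}$ minimizes $\Phi(x_k,\cdot)$ over $Y$.

## 3. Convergence

### 3.1. The Five-Point Property

The inequality below is the five-point property of Csiszár and Tusnády [2], in the form used by Byrne [7] and by Léger and Aubin-Frankowski [8]. Its proof is the main contribution of this paper. The device of moving a minimizer along a segment and dividing by the parameter is standard; compare [9], Theorem 4.1.2. Here we apply it to both variables together.

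**Lemma 2** (Five-Point Property)**.** *Let $\Phi$ be admissible and $\{(x_k,y_k)\}$ be alternating. Then, for all $k$ and all $(x,y)\in X\times Y$:*

$$\Phi(x,y_{k+1})-\Phi(x,y_k)\le\Phi(x,y)-\Phi(x_k,y_k).\tag{2}$$

**Proof.** For $0<t<1$, put $x^t=(1-t)x_k+tx$ and $y^t=(1-t)y_{k+1}+ty$. Convexity and the minimality of $y_{k+1}$ give

$$\Phi(x^t,y^t)\le(1-t)\Phi(x_k,y_{k+1})+t\Phi(x,y)\le(1-t)\Phi(x_k,y^t)+t\Phi(x,y).$$

The minimality of $x_k$ gives

$$\Phi(x^t,y_k)\ge(1-t)\Phi(x_k,y_k)+t\Phi(x_k,y_k).$$

Subtracting, and writing $h=\Phi(\cdot,y^t)-\Phi(\cdot,y_k)$, we obtain

$$h(x^t)\le(1-t)h(x_k)+t\,[\Phi(x,y)-\Phi(x_k,y_k)].$$

By (A2), the left-hand side equals $(1-t)h(x_k)+th(x)$. Hence

$$\Phi(x,y^t)-\Phi(x,y_k)=h(x)\le\Phi(x,y)-\Phi(x_k,y_k),$$

and (2) follows by continuity as $t\searrow0$. □

### 3.2. Convergence of the Iterates

We pass from (2) to convergence by a monotonicity argument of the kind used in [2,7].

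**Theorem 1.** *Let $\Phi$ be admissible, and let $\{(x_k,y_k)\}$ be an alternating sequence contained in a compact subset of $X\times Y$. Then $\{x_k\}$ converges, and every cluster point of $\{(x_k,y_k)\}$ is a global minimizer of $\Phi$.*

**Proof.** Let $m=\liminf_k\Phi(x_k,y_k)$, and choose a cluster point $(x^*,y^*)$ with $\Phi(x^*,y^*)=m$. Suppose that $\Phi(x,y)<m$ for some $(x,y)$. By (2), the nonnegative numbers $\Phi(x,y_k)$ would then eventually drop by at least a fixed positive amount at every step, which is impossible. So $m$ is the minimum of $\Phi$.

Now (2), applied to $(x^*,y^*)$, shows that $\Phi(x^*,y_k)$ is nonincreasing. A subsequence tends to $\Phi(x^*,y^*)=m$, and therefore

$$m\le\Phi(x_k,y_k)\le\Phi(x^*,y_k)\longrightarrow m.$$

Every cluster point $(x',y')$ consequently satisfies $\Phi(x',y')=\Phi(x^*,y')=m$. It is thus a global minimizer, and $x'=x^*$ by (A3). By compactness, $x_k\to x^*$. □

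We can now prove Theorems 16 and 17 of [1]. For the Kullback–Leibler divergence, they are attributed there to Matúš [10]. Both are stated in [1] for differentiable $D_f$, a hypothesis that we do not use.

**Theorem 2** (Convergence Theorem)**.** *Let $D_f$ be a convex Bregman divergence, $\mathbf a\in\mathbb D^n$, and $W_1,\dots,W_n\subseteq\mathbb D^J$ be nonempty, compact and convex. Let $\mathbf v^{[0]}\in\mathbb D^J$ be arbitrary.*

1. *The sequence given by $\mathbf v^{[k+1]}=F(\mathbf v^{[k]})$ converges to a fixed point of $F$.*
2. *If $D_f$ is strictly convex in its second argument and $\mathbf{Pool}$ is defined on $W$, then the sequence given by $\mathbf v^{[k+1]}=\hat F(\mathbf v^{[k]})$ converges to a fixed point of $\hat F$.*

**Proof.** For the first part, let $w_k$ be the tuple of projections of $\mathbf v^{[k]}$. The sequence $\{(w_k,\mathbf v^{[k]})\}$ is alternating for $S$ and lies in the compact set $W\times(\mathbf{LinOp}(W)\cup\{\mathbf v^{[0]}\})$. By Theorem 1, $w_k$ converges to some $w^*$. Hence $\mathbf v^{[k+1]}=\mathbf{LinOp}(w_k)$ converges to $\mathbf v^*=\mathbf{LinOp}(w^*)$, and $(w^*,\mathbf v^*)$ minimizes $S$. In particular, $w^*$ is the tuple of projections of $\mathbf v^*$, so $F(\mathbf v^*)=\mathbf v^*$.

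For the second part, let $w_k$ be the tuple of conjugated projections of $\mathbf v^{[k]}$. The sequence $\{(\mathbf v^{[k+1]},w_k)\}$ is alternating for $\hat S$ and lies in $\mathbf{Pool}(W)\times W$, which is compact by Lemma 1. By Theorem 1, $\mathbf v^{[k+1]}$ converges to some $\mathbf v^*$, and any cluster point $(\mathbf v^*,w^*)$ minimizes $\hat S$. In particular, $w^*$ is the tuple of conjugated projections of $\mathbf v^*$, and $\mathbf v^*=\mathbf{Pool}(w^*)$. So $\hat F(\mathbf v^*)=\mathbf v^*$. □

## 4. Applications and Comparison

### 4.1. Fixed Points and Consistency

In [1], the sets $\Theta$ and $\hat\Theta$ of fixed points of $F$ and $\hat F$ are studied by separate arguments (Theorems 7 and 9–14). The conclusions about these sets now follow from convergence.

**Theorem 3** (Characterization and Consistency)**.** *Under the assumptions of the respective parts of Theorem 2:*

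$$\Theta=\{\mathbf v:(w,\mathbf v)\text{ minimizes }S\text{ for some }w\in W\},$$

$$\hat\Theta=\{\mathbf v:(\mathbf v,w)\text{ minimizes }\hat S\text{ for some }w\in W\}.$$

*Each set is nonempty, compact and convex, and it equals $\bigcap_iW_i$ whenever this intersection is nonempty.*

**Proof.** A minimizing pair is optimal in each variable separately, so its component $\mathbf v$ is a fixed point. Conversely, the iteration started at a fixed point is constant, and the proof of Theorem 2 shows that its limit belongs to a minimizing pair.

The minimizing pairs form a nonempty convex set. It is a closed subset of the compact set $W\times\mathbf{LinOp}(W)$ or $\mathbf{Pool}(W)\times W$, respectively. Its image under the coordinate map to $\mathbf v$ is therefore nonempty, compact and convex.

Finally, $S$ and $\hat S$ vanish exactly when $\mathbf w^{(1)}=\dots=\mathbf w^{(n)}=\mathbf v$. If the intersection is nonempty, these are precisely the minimizing pairs. □

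### 4.2. Relationship to Earlier Proofs

Csiszár and Tusnády [2] derive the five-point property from a three-point (Pythagorean) property and a four-point property. Eggermont and LaRiccia [11] verify the four-point property for jointly convex Bregman divergences by means of the gradient inequality. Bauschke, Combettes and Noll [12] prove convergence of the iterates of alternating left and right Bregman projections, within a theory of proximity operators. Byrne and Censor [6] treat simultaneous projections and obtain convergence when the minimizer is unique or the minimum is zero. The proof in [1] follows [2,10,11], and Table 1 compares it with ours.

**Table 1.** Ingredients of the convergence proof in [1] and their counterparts here.

| In [1] | Here |
|---|---|
| Extended Pythagorean property (Theorem 1) | Not needed |
| Two four-point properties (Theorems 8 and 15) | Not needed |
| Conjugated parallelogram theorem (Theorem 6) | Not needed |
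| Limits of projections (Lemmas 4 and 5) | Not needed |
| The mean minimizes $S$; continuity of $\mathbf{Pool}$ | Proved in Section 1.3 |
| Two limit arguments (Theorems 16 and 17) | One argument (Lemma 2 and Theorem 1) |

The closest precedent for Lemma 2 is Theorem 2.14 of Léger and Aubin-Frankowski [8]. It gives a sufficient condition for (2) when the cost is four times continuously differentiable and has nonnegative cross-curvature. They note that Bregman divergences have zero cross-curvature, and (A2) can be read as an elementary form of this fact. Related inequalities for general costs without smoothness are developed in [13].

The convergence theorem and inequality (2) are therefore not new, and we do not claim that omitting differentiability enlarges the class of divergences. What we have not found in earlier work is the direct derivation in Lemma 2. The earlier proofs of convergence known to us first establish optimality conditions for the two halves of a step and then combine them. Here, joint convexity, the definition of a minimizer and one affine cancellation suffice.
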